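# A Short Proof That Causal Relations Can Be Detected in the Presence of Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes gave a condition on the independence relations among measured variables which guarantees that one of them causes another, whatever latent variables there may be. I give a short proof of his theorem from the definition of d-separation. It uses no inducing paths, no ancestral graphs, no minimal separating sets, and no lemma for joining d-connecting paths. His condition for the absence of causation follows from the same argument. I also show that two constructions of the pattern which he treats as equivalent must be distinguished: the theorem holds for the one used in his proof, and fails for the other.

## 1 Introduction

A correlation between two variables does not reveal whether either causes the other, but their relations to further variables sometimes do. The main result of Spirtes (1991, Theorem 3) makes this precise in terms of the pattern, a graph that summarizes the independence relations among the measured variables. If an edge X -> Z of the pattern lies in no triangle, and some edge has an arrowhead at X, then X is a cause of Z. His proof is a case analysis that rests on two lemmas of Verma and Pearl about inducing paths, which he quotes without proof.

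The conclusion can now also be reached through the soundness of the FCI algorithm (Spirtes, Glymour and Scheines 1993; Spirtes, Meek and Richardson 1995). The shortest arguments I know are of the kind given by Richardson (1996, Lemmas 4 and 5) and by Claassen and Heskes (2011, Lemma 2 and Example 1), and these are the closest earlier work. They show that a member of a minimal separating set is an ancestor of one of the separated variables. They then exclude one alternative by piecing d-connecting paths together. That step takes work, because two d-connecting paths may cross, and may be blocked where they meet. Richardson invokes a separate joining lemma for it (Spirtes, Glymour and Scheines 1993, Lemma 3.3.1).

I will instead use a test for d-separation that examines edges one at a time, so that paths can be joined with nothing to check. The theorem then comes down to two inclusions between sets of edges. One is obtained by adding a vertex to a conditioning set, and the other by removing that vertex and its descendants. The test is known (Darwiche 2009), and I prove it in two paragraphs. The whole proof consists of Lemmas 1 to 3 in the Appendix and the three sentences that follow them. Section 3 concerns the definition of a pattern, and the proof does not depend on it.

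## 2 Results

Let G be a finite directed acyclic graph, and let **O** be the set of its measured vertices. The words **ancestor** and **descendant** always refer to G, and each vertex is its own ancestor and descendant. A **path** has no repeated vertices and may traverse edges in either direction. An interior vertex of a path is a **collider** if both of its edges on the path point into it.

Given a set **S** containing neither A nor B, a path between A and B is **d-connecting** if each of its colliders has a descendant in **S** and none of its other vertices is in **S**. If there is no such path, **S** **d-separates** A and B. A **separator** of two measured vertices A and B is a subset of **O** \ {A, B} that d-separates them in G.

The edges of a pattern have the forms A - B, A -> B and A <-> B. As in Spirtes (1991), A o-> B means that either A -> B or A <-> B. A **directed path** uses only edges of the form A -> B, traversed forwards. A **semi-directed path** may also use undirected edges. A **triangle** is a set of three mutually adjacent vertices. Distinct vertices A, B, C form an **unshielded triple** if B is adjacent to both A and C, and A is not adjacent to C.

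A **pattern of G over O** is any graph Π on **O** that can be built as follows.

1. Join A and B by an undirected edge if and only if they have no separator.

2. For each unshielded triple A, B, C such that no separator of A and C contains B, put arrowheads at B on both edges.

3. Any number of times, and in any order, replace an undirected edge B - C by B -> C, provided that either

   (a) A o-> B for some A not adjacent to C, or

   (b) B is an ancestor of C.

Steps 1 and 2 are Definition 1 of Verma and Pearl (1990), and rule (a) is the first propagation rule of the PC algorithm. Rule (b) is optional and cannot be applied from data. I allow it so that the pattern to which Spirtes's proof applies is included. His Lemma 1 and clause (1) of his Lemma 2 describe steps 1 and 2 in terms of inducing paths, and every further arrowhead, supplied by clause (2), is an instance of rule (b). I make no use of those lemmas.

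The following are his Theorem 3, Corollary 1 and Theorem 2. In each, Π is any pattern of G over **O**.

**Theorem 1:** Suppose that X -> Z in Π, that no triangle contains both X and Z, and that C o-> X for some C. Then G has a directed path from X to Z.

**Corollary 1:** Suppose that Π has a directed path from X to Z, none of whose edges lies in a triangle, and that C o-> X for some C. Then G has a directed path from X to Z.

**Theorem 2:** If X and Y are in **O** and G has a directed path from X to Y, then Π has a semi-directed path from X to Y.

## 3 Can the PC Algorithm Be Taken Literally?

Spirtes introduces the pattern as the output of the PC algorithm, states that the construction of Verma and Pearl gives the same output, and then argues from their description alone. The algorithm he prints differs from the construction above in two respects, and either can make Theorem 1 false. The d-separation claims in the following examples can be checked quickly with Lemma 1.

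First, the algorithm does not try all separators. For n = 0, 1, 2, ... it tries the sets of n vertices that are currently adjacent to one of the pair and lie on a path between them. Its version of step 2 is restricted to the same vertices. Let G have the edges in Figure 1, with L and M unmeasured.

```
H -> U -> W -> Z        U <- L -> X
H -> V -> Y -> X        V <- M -> Z        H -> Y
```

**Figure 1**

The nine measured pairs joined by an edge or by a latent parent have no separator. They include the cycle H, V, Z, W, U, X, Y, so the restriction to vertices on a path excludes nothing. Eleven of the other twelve edges are deleted with n ≤ 2:

- {U} separates W from H, V, X and Y;
- {Y} separates X from H and V;
- {W} separates Z from H and U;
- {H} separates U from V and Y;
- {H, V} separates Y from Z.

A separator of X and Z must contain U or W, and must contain V or Y. It must then also contain H, to block X <- L -> U <- H -> V <- M -> Z. When n reaches 3, H is no longer adjacent to X or Z. So the edge between X and Z survives, and it lies in no triangle.

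This edge receives no arrowhead at X, because {H, V, W, X} is an eligible separator of Z from each of U and Y. For the triple X, Z, W the eligible vertices are U, Y and Z, and no subset of these containing Z separates X from W:

- without U, the path X <- L -> U -> W is d-connecting;
- with U but not Y, so is X <- Y <- V <- M -> Z <- W;
- with both, so is X <- L -> U <- H -> V <- M -> Z <- W.

Hence the output contains X -> Z. It also contains U o-> X, because U <- L -> X <- Y is d-connecting given any eligible set containing X. But X has no children in G.

Second, the algorithm has a further rule for replacing B - C by B -> C:

(c) the current graph has a directed path from B to C.

Let G have the edges in Figure 2, with L1, L2 and L3 unmeasured.

```
Z -> X -> B -> A        X -> P        P <- L1 -> A
D -> Q -> B             X -> Q        P <- L2 -> B
Q -> A                                P <- L3 -> Q
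```

**Figure 2**

Step 1 joins exactly the measured pairs that have an edge or a latent parent in common. Indeed, {X} separates Z from A, B, D, P and Q; the empty set separates D from X and P; {X, Q} separates D from A and B; and {B, Q} separates X from A. By Lemma 2, step 2 orients just X -> P, A -> P, D -> Q, X -> Q and P -> Q. Rule (a) gives Q -> A and Q -> B, and then no longer applies. Rule (c) may now give A -> B, after which rule (a) gives B -> X and X -> Z. This last edge lies in no triangle, yet in G it is Z that causes X.

The output in this example contains the directed cycle A -> P -> Q -> A. Rule (c) can invalidate Theorem 1 only when there is such a cycle:

**Proposition 1:** Let Π be obtained by steps 1 and 2, followed by applications of rules (a) and (c) in any order, ending at a point where (c) no longer applies. If Π has no directed cycle, then Theorem 1 and Corollary 1 hold for Π.

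## 4 Appendix

Call an edge U -> V of G **live for (A, B | S)** if U is not in **S** and V is an ancestor of some member of {A, B} ∪ **S**.

**Lemma 1** (Darwiche): Let **S** contain neither A nor B. There is a d-connecting path between A and B given **S** if and only if A and B are connected by edges that are live for (A, B | **S**), directions being ignored.

**Proof.** Let U -> V lie on a d-connecting path. U is not a collider, so it is not in **S**. Following the arrows along the path from V leads to an endpoint or a collider, so V is an ancestor of A, of B, or of a member of **S**. Thus the edge is live.

Conversely, let P be a path of live edges from A to B with as few colliders as possible. Each interior non-collider is the tail of a live edge, so it is not in **S**. Suppose that a collider V has no descendant in **S**. Being the head of a live edge, V has a directed path Q to an endpoint, say A. Since Q avoids **S**, its edges are live. Let W be the last vertex of P that lies on Q; it is V or comes after V. Follow Q backwards from A to W, and then P from W to B. This is a path of live edges whose only colliders are those of P after W, contrary to the choice of P. Hence P is d-connecting. ∎

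**Lemma 2:** Let A, B, C be an unshielded triple in the graph of step 1. Some separator of A and C contains B if and only if B is an ancestor of A or of C.

**Proof.** Suppose that B is an ancestor of A or of C, and take any separator **S** of A and C. Adding B to **S** makes no new edge live, so **S** ∪ {B} is a separator by Lemma 1.

Suppose that B is an ancestor of neither, and let **S** be any subset of **O** \ {A, C} containing B. Let **T** be **S** with the descendants of B, including B itself, removed. An edge U -> V that is live for (A, B | **T**) is also live for (A, C | **S**). The condition on V holds because {B} ∪ **T** ⊆ **S**. As for U, it is not in **T**, and it is not a descendant of B, since otherwise B would be a proper ancestor of A, of B, or of a member of **T**. So U is not in **S**.

Since A and B are adjacent, **T** does not separate them. By Lemma 1 they are therefore connected by edges live for (A, C | **S**). By symmetry so are B and C, and hence so are A and C. Thus **S** is not a separator. ∎

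**Lemma 3:** In any pattern of G over **O**:

(i) if A o-> B, then B is not an ancestor of A;

(ii) if A o-> B, the triple A, B, C is unshielded, and the edge between B and C has no arrowhead at B, then B is an ancestor of C.

**Proof.** At any stage after step 2, (i) implies (ii): step 2 did not mark the triple, so B is an ancestor of A or of C by Lemma 2, and (i) excludes A. Immediately after step 2, (i) holds by Lemma 2. Whenever step 3 creates B -> C, B is an ancestor of C, by (ii) under rule (a) and by stipulation under rule (b). Since G is acyclic, (i) is preserved. ∎

**Theorem 1:** Suppose that X -> Z in Π, that no triangle contains both X and Z, and that C o-> X for some C. Then G has a directed path from X to Z.

**Proof.** C is not Z, because X -> Z has no arrowhead at X. C is not adjacent to Z, because there is no triangle. Apply Lemma 3(ii) to C, X, Z. ∎

**Corollary 1:** Suppose that Π has a directed path from X to Z, none of whose edges lies in a triangle, and that C o-> X for some C. Then G has a directed path from X to Z.

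**Proof.** Theorem 1 applies to every edge of the path, the required arrowhead being supplied by C o-> X or by the preceding edge. Ancestry is transitive. ∎

**Theorem 2:** If X and Y are in **O** and G has a directed path from X to Y, then Π has a semi-directed path from X to Y.

**Proof.** Let U and V be successive measured vertices on the directed path. The segment between them has no colliders and no measured interior vertices, so they have no separator and are adjacent in Π. By Lemma 3(i) their edge has no arrowhead at U. These edges form the required path. ∎

This completes the proofs of Spirtes's results. The remaining argument is needed only for the extension to rule (c).

**Proposition 1:** Let Π be obtained by steps 1 and 2, followed by applications of rules (a) and (c) in any order, ending at a point where (c) no longer applies. If Π has no directed cycle, then Theorem 1 and Corollary 1 hold for Π.

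**Proof.** Assume the hypotheses of Theorem 1, and suppose that X is not an ancestor of Z. Call a sequence

$V_0$ o-> $V_1$ -> ... -> $V_m$ -> Z, with $m \ge 1$ and $V_m$ = X,

a **chain** if every three consecutive terms form an unshielded triple. The sequence C, X, Z is a chain.

No triple of a chain was marked in step 2. Applying Lemma 2 to the triples from last to first shows that $V_i$ is an ancestor of $V_{i-1}$ for $i = m, \dots, 1$. This has two consequences.

First, by Lemma 2 the arrowhead at $V_1$ on the first edge did not come from step 2. So that edge is $V_0$ -> $V_1$, oriented by (a) or (c).

Second, no $V_i$ and $V_j$ with $j - i \ge 2$ are adjacent. Otherwise take such a pair with $j - i$ least; then $j - i \ge 3$, and $V_{i+1}, V_i, V_j$ is an unshielded triple whose middle vertex is an ancestor of neither end. Step 2 would have put an arrowhead at $V_i$ on the edge $V_i$ -> $V_{i+1}$.

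Now choose a chain whose first edge was oriented as early as possible. If rule (a) oriented it, the edge A o-> $V_0$ that licensed the rule could be prefixed to the chain, contrary to that choice. So rule (c) oriented it, using a path $W_0$ -> ... -> $W_r$ of earlier edges from $V_0$ to $V_1$. If $m = 1$, then $W_{r-1}$, X, Z is a chain because there is no triangle, again contrary to the choice.

Let $m \ge 2$. Since Π has no directed cycle, no $W_i$ is among $V_2, \dots, V_m$, Z. Take the least $i$ such that $W_i$ is adjacent to one of $V_2, \dots, V_m$, and let $V_j$ be the last of these adjacent to $W_i$. Such an $i$ exists because $W_r = V_1$, and $i \ge 1$ by the second consequence. Π has a directed path from $W_i$ to $V_j$, so their edge is neither undirected nor $V_j$ -> $W_i$. Therefore $W_i$ o-> $V_j$ -> ... -> Z is a chain; when $j = m$ this uses the absence of triangles. By the first consequence $W_i$ -> $V_j$. Since $W_{i-1}$ is not adjacent to $V_j$, the earlier edge $W_{i-1}$ -> $W_i$ can be prefixed, a final contradiction.

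Corollary 1 follows as before. ∎

## Acknowledgements

Lemma 1 is the pruning test of Darwiche (2009, Chapter 4), a relative of the moral graph criterion of Lauritzen, Dawid, Larsen and Leimer (1990). The rerouting in its proof is a standard device, used for example by Verma and Pearl (1990, Lemma 3). Acid and de Campos (1996) had already studied separators through undirected connectivity.

The content of Lemmas 2 and 3 is familiar from the work cited in the Introduction, and shrinking a conditioning set according to ancestry appears in Richardson (1996, Lemma 4). What I offer is the proof of Lemma 2 by comparison of live edges, the resulting short route to the theorem, and the results of Section 3.

It is well known that the search of the PC algorithm can leave extra edges when there are latent variables (Spirtes, Glymour and Scheines 1993, Chapter 6; Colombo, Maathuis, Kalisch and Richardson 2012). Figure 1 adapts the standard example of that phenomenon.
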